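# IDENTIFYING TREATMENT EFFECTS UNDER DELAYED FEEDBACK BY CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When feedback is delayed, a unit that has not yet responded looks the same as one that never will. *Counterfactual Delayed Feedback Learning* states that heterogeneous treatment effects on the eventual outcome and on the response time are nevertheless identifiable. Its proof passes through hazard rates and tacitly requires a density, and the standard extension to general distributions uses product integration. We give a simpler proof, consisting of one conditional expectation and one inequality. The posterior probability of a later response solves a linear equation determined by the observed data, and sufficient observation time makes that equation a contraction. The proof treats all response-time distributions alike and uses no result from survival analysis. We also show that the assumption of sufficient observation time must be read conditionally on the covariates, since the theorems are false otherwise.

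## 1 INTRODUCTION

Treatment decisions often rest on outcomes that arrive late. A customer may buy weeks after seeing an advertisement (Chapelle, 2014), and a patient may recover after the last examination. Before estimating heterogeneous treatment effects (HTE) from such records, one needs to know whether their distribution determines those effects.

Anonymous (n.d.), called the source paper below, answers this question with two theorems. The first identifies the HTE on the eventual outcome. The second identifies the HTE on the response time among units that respond under both treatments. In both, the difficulty is to recover a distribution from right-censored observations.

The usual solution identifies the hazard and then rebuilds the distribution from it. The source paper rebuilds it by integrating a logarithmic derivative. This requires absolute continuity, which its assumptions do not provide and which fails when delays are counted in whole days. For general distributions, one uses hazard measures and an inversion theorem (Peterson, 1977; Gill & Johansen, 1990).

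In this paper, we avoid hazards altogether. We start from the self-consistency idea of Efron (1967), which replaces each unresolved outcome by its posterior probability, and we take that posterior itself as the unknown. The resulting equation is linear. The largest gap between two of its solutions is at most a fixed fraction of itself, so it is zero.

The contributions are the following:

- We prove both theorems by an elementary contraction argument that needs no densities and no separate treatment of atoms or ties.
- We show by counterexample how the time sufficiency assumption has to be read.
- We obtain an explicit iteration for the identified quantities and an extension to unbounded delays.

## 2 TREATMENT EFFECTS UNDER DELAYED RESPONSE

### 2.1 Notation and Setup

We follow the model of the source paper. A unit has covariates $X\in\mathbb R^m$, a treatment $W\in\{0,1\}$, an observation time $T\in[0,\infty)$, and potential response times $D(0),D(1)\in[0,\infty]$. The value $\infty$ means that no response ever comes, so the eventual potential outcome is $Y(w)=\mathbb I(D(w)<\infty)$. Throughout, we assume consistency, $D=D(W)$, and positivity, $0<\mathbb P(W=1\mid X)<1$.

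The observed record is $O=(X,W,Z,\tilde Y)$, where

$$Z=\min\{D,T\},\qquad \tilde Y=\mathbb I(D\le T).$$

Thus a unit that has responded reveals $D$, and any other unit reveals $T$. Whatever is identifiable from $O$ remains so if $T$ is recorded for every unit.

### 2.2 Parameters of Interest

Let $A=\{Y(0)=Y(1)=1\}$ be the *always-positive* stratum. The two targets are

$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x],\qquad \tau_D(x)=\mathbb E[D(1)-D(0)\mid A,\,X=x].$$

The second is defined where $\mathbb P(A\mid X=x)>0$. A parameter is *identifiable* if any two populations that satisfy the assumptions and share the law of $O$ give it the same value at almost every $x$.

### 2.3 Identifiability Results

The assumptions keep their original names and numbers.

**Assumption 1** (Unconfoundedness). $W\perp\!\!\!\perp(D(0),D(1))\mid X$.

**Assumption 2** (Time Independence). $T\perp\!\!\!\perp(D(0),D(1),W)\mid X$.

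**Assumption 3** (Time Sufficiency). For $w=0,1$ and almost every $x$ with $\mathbb P(Y(w)=1\mid X=x)>0$,

$$\inf\{d:\mathbb P(D(w)\le d\mid Y(w)=1,X=x)=1\}<\inf\{t:\mathbb P(T\le t\mid X=x)=1\},$$

where $\inf\emptyset=\infty$.

**Assumption 4** (Monotonicity). $Y(0)\le Y(1)$.

**Assumption 5** (Principal Ignorability). $(W,Y(1-w))\perp\!\!\!\perp D(w)\mid Y(w),X$ for $w=0,1$.

The source paper also lists the indicators $\mathbb I(D(w)\le t)$ in Assumptions 1 and 2. They are functions of $D(w)$, so omitting them changes nothing.

In Assumption 3, the source paper writes the distribution function of $T$ as $F_T(t)$, without displaying $X$. Its proof needs the conditional version above, because it follows units with $X=x$ up to the last possible response time. The two readings agree when $T$ is independent of $X$. In general, the marginal reading makes both theorems false (Section 4.2).

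The results to be proved are the following (see Appendix A.2).

**Theorem 1.** *Assumptions 1–3 identify $\tau(x)$.*

**Lemma 1.** *Assumptions 1–4 identify $\mathbb P(A\mid X=x)$.*

**Theorem 2.** *Assumptions 1–5 identify $\tau_D(x)$.*

## 3 REMOVING THE DELAY BY CONTRACTION

All three results follow from one fact, which involves neither covariates nor treatment. Call a random pair $(D,T)\in[0,\infty]\times[0,\infty)$ *admissible* if $D$ and $T$ are independent and, for some finite $c\ge0$,

$$\mathbb P(c<D<\infty)=0\qquad\text{and}\qquad \mathbb P(T<c)<1. \tag{1}$$

**Lemma 2.** *Two admissible pairs with the same law of $(Z,\tilde Y)$ have the same law of $D$. They need not share $c$ or the law of $T$.*

*Proof.* Fix a Borel set $B\subseteq[0,\infty)$. For real $t$, put

$$u(t)=\mathbb P(D\in B\mid D>t),$$

with $u(t)=0$ if $\mathbb P(D>t)=0$. We want to determine $u(-1)=\mathbb P(D\in B)$. Note that

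$$u(t)=0\quad\text{whenever } t\ge c \text{ or } \mathbb P(Z>t)=0. \tag{2}$$

For $t\ge c$, this follows from (1). For $t<c$, we have $\mathbb P(T>t)>0$, so $\mathbb P(Z>t)=\mathbb P(D>t)\mathbb P(T>t)$ vanishes only if $\mathbb P(D>t)$ does.

**Expectation Step.** Whenever $\mathbb P(Z>t)>0$,

$$u(t)=\mathbb P(D\in B\mid Z>t)=\mathbb E\big[\tilde Y\,\mathbb I(Z\in B)+(1-\tilde Y)\,u(Z)\;\big|\;Z>t\big]. \tag{3}$$

The first equality holds by independence. For the second, split according to $\tilde Y$. If $\tilde Y=1$, then $D=Z$. If $\tilde Y=0$, then $Z=T<D$, and conditioning on the independent variable $T$ gives

$$\mathbb P(D\in B,\ D>T>t)=\mathbb E[u(T)\,\mathbb I(D>T>t)].$$

**Contraction Step.** Let $(u,c)$ and $(u',c')$ belong to the two pairs, labeled so that $c\ge c'$. All probabilities below refer to the first pair. Put $h=|u-u'|$ and $M=\sup_t h(t)\le1$.

By (2), $h(t)=0$ unless $t<c$ and $\mathbb P(Z>t)>0$. For such $t$, both $u$ and $u'$ satisfy (3) with the same law of $(Z,\tilde Y)$. Subtracting gives

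$$h(t)\le\mathbb E[(1-\tilde Y)h(T)\mid Z>t]\le M\,\mathbb P(T<c\mid T>t)\le M\,\mathbb P(T<c). \tag{4}$$

The second inequality uses $h(T)\le M\,\mathbb I(T<c)$ and independence. The third holds because $\mathbb P(T\ge c\mid T>t)\ge\mathbb P(T\ge c)$ for $t<c$.

Hence $M\le M\,\mathbb P(T<c)$, and (1) forces $M=0$. In particular, $u(-1)=u'(-1)$. The two laws of $D$ therefore agree on $[0,\infty)$, and so also at $\infty$. $\square$

## 4 COMPARISON AND EXAMPLES

### 4.1 Comparison with Existing Proofs

Table 1: Routes to the law of the response time.

| Route | What it uses | Scope |
|---|---|---|
| Hazard rate (source paper) | Logarithmic derivative, limits of conditional probabilities, reintegration | Absolutely continuous delays |
| Hazard measure (Peterson, 1977; Gill & Johansen, 1990) | Stieltjes hazard, then product integration or a uniqueness theorem for a Volterra equation | All distributions |
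| Reduced sample (Kaplan & Meier, 1958) | One conditioning | Needs $T$ for responders too |
| This paper | Identity (3) and inequality (4) | All distributions |

**Hazard rates.** The restriction in the first row matters. Suppose $D(w)$ equals $1$ or $\infty$, each with probability $1/2$. The right derivative of $\log\mathbb P(D(w)>t)$ is then identically zero, so equation (4) of the source paper returns a response probability of $0$ instead of $1/2$. Lemma 2 covers this case unchanged.

**Hazard measures.** The general hazard proof first identifies the measure $\Lambda(dt)=\mathbb P(D\in dt)/\mathbb P(D\ge t)$. It must then show that

$$S(t)=1-\int_{[0,t]}S(s-)\,\Lambda(ds)$$

has only one solution. The mass of $\Lambda$ can exceed one, so a direct supremum bound does not suffice. One needs a Gronwall-type estimate, a subdivision of time, or a calculus that accounts for jumps. In (4), the constant $\mathbb P(T<c)$ is below one by assumption, so neither the hazard nor its inversion is needed.

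**Reduced samples.** If $T$ is recorded for everyone, one can simply use $\mathbb P(D\le d)=\mathbb P(\tilde Y=1,Z\le d\mid T\ge d)$. This proves a weaker theorem. The event $\{T\ge d\}$ cannot be read from $O$, and $O$ is all that the source paper's proof uses.

### 4.2 Marginal Time Sufficiency Is Not Enough

Let $X,W,U$ be independent Bernoulli$(1/2)$ variables, and let $T=1+3X$. Consider two populations.

- In the first, $D(0)=D(1)=2$ if $U=1$, and $D(0)=D(1)=\infty$ if $U=0$.
- The second is the same, except that $D(1)=3$ whenever $X=0$.

Both satisfy positivity and Assumptions 1, 2 and 4. Assumption 5 holds because $D(w)$ is a function of $(X,Y(w))$. The marginal version of Assumption 3 holds because finite response times are at most $3$, while $\inf\{t:F_T(t)=1\}=4$.

On $X=1$, the populations coincide. On $X=0$, observation stops at time $1$, before anyone responds. They therefore produce the same records, even if $T$ is always included. Yet $(\tau(0),\tau_D(0))$ equals $(0,0)$ in the first population and $(1/2,1)$ in the second.

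## 5 CONCLUSION

This paper proves the identifiability of treatment effects under delayed feedback from a single linear equation, in which time sufficiency supplies the contraction constant. One limitation is that the constant approaches one when few units are followed for long. The argument also concerns population distributions only and gives no finite-sample guarantee for an estimator.

## REFERENCES

Anonymous. Counterfactual delayed feedback learning. Manuscript under double-blind review, n.d.

Miroslav Bacak. The Kaplan-Meier estimator as a limit function of Efron's self-consistency iterations. *arXiv:2607.27068*, 2026.

David Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36(1):226–235, 1965.

Jonathan Buckley and Ian James. Linear regression with censored data. *Biometrika*, 66(3):429–436, 1979.

Olivier Chapelle. Modeling delayed feedback in display advertising. In *KDD*, pp. 1097–1105, 2014.

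Peng Ding and Jiannan Lu. Principal stratification analysis using principal scores. *Journal of the Royal Statistical Society: Series B*, 79(3):757–777, 2017.

Bradley Efron. The two sample problem with censored data. In *Proceedings of the Fifth Berkeley Symposium*, volume 4, pp. 831–853, 1967.

Constantine Frangakis and Donald B. Rubin. Principal stratification in causal inference. *Biometrics*, 58(1):21–29, 2002.

Richard D. Gill and Søren Johansen. A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics*, 18(4):1501–1555, 1990.

Edward L. Kaplan and Paul Meier. Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, 53:457–481, 1958.

Sehwan Kim, Rui Wang, and Wenbin Lu. Self-consistent equation-guided neural networks for censored time-to-event data. *arXiv:2503.09097*, 2025.

Antonio R. Linero, F. Javier Rubio, and Piyali Basak. Bayesian causal machine learning for cure models. *arXiv:2606.11405*, 2026.

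Lucas Maystre and Daniel Russo. Temporally-consistent survival analysis. *Advances in Neural Information Processing Systems*, 35, 2022.

Valentin Patilea and Ingrid Van Keilegom. A general approach for cure models in survival analysis. *Annals of Statistics*, 48(4), 2020.

Arthur V. Peterson. Expressing the Kaplan-Meier estimator as a function of empirical subsurvival functions. *Journal of the American Statistical Association*, 72:854–858, 1977.

Robert L. Strawderman and Benjamin R. Baer. On the role of Volterra integral equations in self-consistent, product-limit, inverse probability of censoring weighted, and redistribution-to-the-right estimators for the survival function. *arXiv:2301.09020*, 2023.

Emma Torrini, Maïlis Amico, Nicolas Molinari, and Clément Berenfeld. A Bayesian approach to causal cure models. *arXiv:2607.19050*, 2026.

Yi Wang, Yuhao Deng, and Xiao-Hua Zhou. Causal inference for time-to-event data with a cured subpopulation. *Biometrics*, 80(2), 2024.

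Tsz Pang Yuen, Eni Musta, and Ingrid Van Keilegom. Testing for sufficient follow-up in cure models with categorical covariates. *arXiv:2505.13128*, 2025.

## A APPENDIX

### A.1 Related Work

The statement of Lemma 2 is classical (Peterson, 1977), and Patilea & Van Keilegom (2020) give the product-integral version for populations in which some units never respond. The closest antecedent of our proof is Efron (1967). Identity (3) is his self-consistency, or redistribution-to-the-right, principle applied to the units still waiting at time $t$. Buckley & James (1979) use the same imputation in regression.

Efron's equation is usually written for the survival function, where it contains a ratio of unknowns. Strawderman & Baer (2023) analyze its sample version through Volterra equations, and Bacak (2026) studies the convergence of its iterates. Kim et al. (2025, Proposition 1) prove population-level uniqueness by contradiction, with a case analysis on the sign of the difference between two solutions. Writing the equation for the posterior removes the ratio and allows the supremum-norm argument familiar from dynamic programming (Blackwell, 1965). Related recursions appear in discrete-time survival prediction (Maystre & Russo, 2022). Our contribution is this combination, which we have not seen used to prove Lemma 2.

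Theorem 1, Lemma 1 and Theorem 2 are due to the source paper. The short deductions of the last two below follow its reasoning, which rests on principal stratification (Frangakis & Rubin, 2002) and principal ignorability (see Ding & Lu, 2017). Wang et al. (2024), Linero et al. (2026) and Torrini et al. (2026) study related causal estimands in cure models. Yuen et al. (2025, Remark 1) have already observed that sufficient follow-up in a whole population need not hold given covariates. Section 4.2 shows what that distinction means for the present theorems.

### A.2 Theorems and Proofs

Write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation under a regular conditional law given $X=x$. Consider two populations that satisfy the relevant assumptions and share the law of $O$. Outside a null set of $x$, they share the law of $(W,Z,\tilde Y)$ under $\mathbb P_x$, and both satisfy the assumptions under $\mathbb P_x$. Fix such an $x$.

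**Theorem 1.** *Assumptions 1–3 identify $\tau(x)$.*

*Proof of Theorem 1.* Fix $w$. By Assumptions 1 and 2, the variables $W$, $T$ and $D(w)$ are mutually independent under $\mathbb P_x$.

The pair $(D(w),T)$ is admissible under $\mathbb P_x$. If $\mathbb P_x(Y(w)=1)=0$, take $c=0$. Otherwise, let $c$ be the left side of Assumption 3. The strict inequality makes $c$ finite and gives $\mathbb P_x(T\le c)<1$. Right-continuity of distribution functions gives $\mathbb P_x(c<D(w)<\infty)=0$.

By positivity, consistency and mutual independence, this pair has the same law as $(D,T)$ under $\mathbb P_x(\cdot\mid W=w)$. Lemma 2 therefore shows that

$$\text{the law of } D(w) \text{ under } \mathbb P_x \text{ is the same in both populations.} \tag{5}$$

Hence so is $\tau(x)=\mathbb P_x(D(1)<\infty)-\mathbb P_x(D(0)<\infty)$. $\square$

**Lemma 1.** *Assumptions 1–4 identify $\mathbb P(A\mid X=x)$.*

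*Proof of Lemma 1.* Assumption 4 gives $\mathbb P_x(A)=\mathbb P_x(D(0)<\infty)$, which (5) determines. $\square$

**Theorem 2.** *Assumptions 1–5 identify $\tau_D(x)$.*

*Proof of Theorem 2.* By Lemma 1, $\mathbb P_x(A)$ is positive in both populations or in neither. Suppose it is positive. Given $Y(w)=1$, Assumption 5 lets us drop the condition $Y(1-w)=1$ from the mean of $D(w)$. Thus

$$\tau_D(x)=\mathbb E_x[D(1)\mid D(1)<\infty]-\mathbb E_x[D(0)\mid D(0)<\infty]. \tag{6}$$

Both terms are finite by Assumption 3, and both are determined by (5). $\square$

Monotonicity serves only to identify where $\tau_D$ is defined. Formula (6) holds without it whenever $\mathbb P_x(A)>0$.

### A.3 Computation and Extension to Unbounded Delays

Neither remark below is needed for the proofs above.

**Computation.** In the setting of Lemma 2, start from $u_0=0$ and define

$$u_{k+1}(t)=\mathbb E\big[\tilde Y\,\mathbb I(Z\in B)+(1-\tilde Y)\,u_k(Z)\mid Z>t\big],$$

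with value $0$ when $\mathbb P(Z>t)=0$. This uses only the observed law and does not require knowing $c$. No response is observed after time $c$, so by induction every $u_k$ satisfies (2). The estimate (4) then gives

$$\sup|u_{k+1}-u|\le\mathbb P(T<c)\sup|u_k-u|,\qquad\text{hence}\qquad |u_k(-1)-\mathbb P(D\in B)|\le\mathbb P(T<c)^k.$$

**Unbounded delays.** The source paper simulates exponential response and observation times. For these, both sides of Assumption 3 are infinite, so the assumption fails. To cover this case, replace it by the condition that $\mathbb P_x(T\ge q)>0$ for every finite $q$ and almost every $x$.

Work given $X=x$ and $W=w$, and fix $q\ge0$. Let $D_q=D$ if $D\le q$, and $D_q=\infty$ otherwise. The pair $(D_q,\min\{T,q\})$ is admissible with $c=q$. Its record is $(\min\{Z,q\},\ \tilde Y\,\mathbb I(Z\le q))$, a function of the original record. Lemma 2 thus identifies the law of $D$ on $[0,q]$ for every $q$, which gives (5). Theorem 1 and Lemma 1 follow as before, and so does Theorem 2 provided the two means in (6) are finite.
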